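# Linear-Time Learning of Typed Pattern Languages from Their Shortest Words

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a typed pattern, every variable ranges over a prescribed language, its type. Geilke and Zilles extended Lange and Wiehagen's method of learning from shortest words to typed patterns, assuming that the types have *type witnesses*. This article determines exactly how far the method reaches. For every finite set of types, if the typed pattern languages can be learned from shortest words at all, then they can be learned in linear time, with characteristic sets of $O(\log k)$ words for patterns with $k$ variables. No witnesses are needed, and the logarithmic bound is optimal for such learners.

We also show that short type witnesses, contrary to the published theorem, do not guarantee polynomial learnability: two disjoint finite types with such a witness can force exponentially large characteristic sets on every learner. We give a decidable condition that takes their place, and we extend the known theorem on terminal-free patterns to overlapping and nested types.

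## 1 Introduction

Angluin's pattern languages [1] are among the best-known classes that can be learned from positive data in Gold's model [3]. A pattern is a string of terminals and variables, and it generates words by substituting non-empty strings for the variables. Although membership is NP-complete, Lange and Wiehagen [10] obtained a polynomial-time learner by discarding all examples except the shortest ones. Zeugmann's analysis [14] shows that logarithmically many well-chosen examples suffice for this learner.

Koshiba [9] attached a type to each variable, so that a field may be restricted to numbers, names or dates. Types make shortest words harder to interpret. A variable may occupy several positions, some of these may look like terminals, and quite different patterns may have the same shortest words.

Geilke and Zilles [2] addressed these problems with type witnesses. For a finite set of types, they state that a type witness makes the terminal-free typed pattern languages polynomially learnable [2, Theorem 9], and that a *short* type witness does so for all typed pattern languages [2, Theorem 14]. Their characteristic sets have linearly many words. Later work treats relational patterns [6, 11, 12] and decision problems for patterns with regular constraints [13]. To our knowledge, it neither improves nor corrects these two theorems.

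The present article establishes the following results.

- Theorem 14 of [2] is false as stated, even for learners with unlimited computing power (Theorem 4).
- Learning from shortest words is possible if and only if distinct languages in the class have distinct sets of shortest words. Whenever it is possible, it can be done in linear time with characteristic sets of logarithmic size (Theorem 8, our main result).
- There is a weakest condition on the shortest words of the types that guarantees such learning, and it is decidable (Theorem 15).
- Theorem 9 of [2] holds under weaker hypotheses, with linear running time and logarithmic characteristic sets (Theorem 18 and Corollary 19).

The main theorem covers every set of types on which the algorithm proposed for [2, Theorem 14] succeeds, as well as many sets that have no type witness. Its proof treats the recovery of a pattern as a tiling problem. Repeated variables create constraints between distant tiles, and the key step shows that all these constraints have a simple monotone form.

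## 2 Preliminaries and Background

The alphabet $\Sigma$ is finite and contains two distinct letters $a,b$. We write $[n]=\{1,\dots,n\}$. For a finite set $S$ of words, $|S|$ is its cardinality and $\|S\|$ its total length. The set of shortest words of a language $L$ is $\mathrm{sh}(L)$. If $R\subseteq\Sigma^n$ and $I\subseteq[n]$ is an interval, then $R|_I$ is the projection of $R$ to the positions in $I$. A position is *constant* in $R$ if all words of $R$ agree there.

### 2.1 Typed Pattern Languages

**Definition 1 (cf. [9, 2]).** *A* type *is a non-empty subset of $\Sigma^+$. Let $\mathcal T$ be a finite set of types. A $\mathcal T$-typed pattern $p$ is a non-empty string of letters from $\Sigma$ (terminals) and variables, where each variable $x$ has a type $T(x)\in\mathcal T$. Its language $L(p)$ consists of the words obtained by replacing, for each $x$, all occurrences of $x$ by one word of $T(x)$.*

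Patterns that differ by a type-preserving renaming of variables are identified. Types need not be decidable. Throughout, $\ell$ is the greatest length of a shortest word of a type in $\mathcal T$.

We abbreviate $\mathrm{sh}(L(p))$ by $\mathrm{sh}(p)$. This set arises by substituting words of $\mathrm{sh}(T(x))$ for each $x$. An occurrence of a variable therefore occupies the same interval of positions in all words of $\mathrm{sh}(p)$. We call this interval its *place*, and we will use the following observation.

> $(*)$ If every type has at least two shortest words, then $p$ is determined by $\mathrm{sh}(p)$ together with the types and places of its variable occurrences.

Indeed, the terminals can be read off from $\mathrm{sh}(p)$. Two occurrences belong to the same variable exactly when their places carry equal factors in every word of $\mathrm{sh}(p)$.

### 2.2 Learnability

A *learner* $\mathcal A$ maps finite sets of words to patterns. It learns $L$ *in the limit* if, for every enumeration of $L$, its outputs on the sets of words seen so far stabilize on a pattern for $L$.

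**Definition 2 (cf. [5, 2]).** *A finite set $S_p\subseteq L(p)$ is a* characteristic set *of $p$ for $\mathcal A$ if $L(\mathcal A(S))=L(p)$ for all finite $S$ with $S_p\subseteq S\subseteq L(p)$. A class of patterns is* polynomially learnable from positive data *if some learner runs in time polynomial in $\|S\|$, outputs patterns of the class, and has for each $p$ in the class a characteristic set of size polynomial in $|p|$.*

Our results hold whether size means cardinality or total length: the lower bounds count words, and the efficient learners need only words of length $O(|p|)$. Running times refer to a random access machine. As in [2], $\mathcal T$ is fixed, so constants may depend on it, and hypotheses need not be consistent with the input.

We call $\mathcal A$ a *shortest-word learner* if $\mathcal A(S)=\mathcal A(\mathrm{sh}(S))$ for all $S$. Lange and Wiehagen's algorithm and Algorithm 2 of [2] are of this kind.

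## 3 Type Witnesses and Separated Types

We first recall the hypothesis used in [2].

**Definition 3 (Geilke and Zilles [2]).** *Let $\omega_1,\omega_2:\mathcal T\to\Sigma^+$, let $W$ be the set of their values, and let $U=\bigcup_{t\in\mathcal T}t$. The pair $(\omega_1,\omega_2)$ is a* type witness *if the following conditions hold.*

1. *The words $\omega_1(t)$ and $\omega_2(t)$ are distinct, belong to $t$, and belong to no other type.*
2. *If $w\in W$ is a prefix of $zu_1\cdots u_n$, where $z\in\Sigma^*$ and $u_1,\dots,u_n\in U$, then $w$ is a prefix of $zu_1$.*
3. *No word of $U$ is a proper suffix of a word of $W$.*
4. *No word of $W$ is a proper prefix of a word of $W$.*

*The witness is* short *if $\omega_1(t),\omega_2(t)\in\mathrm{sh}(t)$ for all $t$.*

The proof sketch of [2, Theorem 14] treats every constant position of the shortest words as a terminal. However, such a position can also lie inside a variable. The next theorem shows that no other algorithm can close this gap. Its last step is a counting argument familiar from non-clashing teaching [8].

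**Theorem 4.** *For every $r\ge2$ there is a set $\mathcal T$ of $r$ pairwise disjoint finite types over $\{a,b\}$ that has a short type witness and the following property. If a learner has characteristic sets $S_p$ for all $\mathcal T$-typed patterns, then for every $k\ge1$ some pattern $p$ of length $(r+1)k$ satisfies $|S_p|\ge(r^k-1)/2$.*

*Proof.* Let $\Delta=[r]$ be an auxiliary alphabet. For $j\in\Delta$, put
$$s_j=\Delta\ \cup\ (\Delta\setminus\{j\})\Delta\ \cup\ \Delta^3\ \cup\ \Delta^4 .$$
Let $D$ be the set of words over $\Delta$ of length between $k$ and $4k$. For $w\in\Delta^k$ we claim that
$$s_{w_1}\cdots s_{w_k}=D\setminus w\Delta .$$
Every integer in $\{0,\dots,3k\}\setminus\{1\}$ is a sum of $k$ numbers from $\{0,2,3\}$. Hence the product contains all words of $D$ whose length is not $k+1$. A word $u$ of length $k+1$ must use one factor of length two and $k-1$ factors of length one. It therefore belongs to the product exactly when $u_i\ne w_i$ for some $i\le k$. This proves the claim.

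Define an injective morphism by $h(i)=a^rb^ia^{r-i}b^r$, and define the type $t_j$ by
$$a^j\,t_j\,b^{r-j}=h(s_j).$$
All words of $t_j$ begin with $a^{r-j}b$, so the types are pairwise disjoint. Each type has $r$ shortest words, all of length $2r$. Choose any two of them as its witness words. Condition 1 holds by disjointness. Conditions 2–4 hold because no word of any type is shorter than a witness word.

For $w\in\Delta^k$, let
$$p_w=a^{w_1}x_1b^{r-w_1}\cdots a^{w_k}x_kb^{r-w_k},\qquad T(x_i)=t_{w_i}.$$
Then $|p_w|=(r+1)k$ and $L(p_w)=h(D)\setminus h(w\Delta)$.

Let $w\ne w'$. The set $S_{p_w}\cup S_{p_{w'}}$ cannot be contained in both languages, since the learner would have to identify both from it. Thus $S_{p_w}$ meets $h(w'\Delta)$, or $S_{p_{w'}}$ meets $h(w\Delta)$. The sets $h(w\Delta)$ are pairwise disjoint, so $\sum_w|S_{p_w}|\ge\binom{r^k}{2}$. Dividing by $r^k$ gives the bound. □

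All patterns $p_w$ in this proof have the same shortest words. This suggests the following conditions.

**Definition 5.** *$\mathcal T$ is* separated *if $\mathrm{sh}(p)=\mathrm{sh}(q)$ implies $L(p)=L(q)$ for all $\mathcal T$-typed patterns $p,q$. It is* unambiguous *if $\mathrm{sh}(p)=\mathrm{sh}(q)$ implies $p=q$.*

Unambiguous sets are separated. Section 5.1 gives a decision procedure for unambiguity, but a simpler test often suffices.

**Proposition 6.** *Suppose that every type has at least two shortest words. Let $M_t$ arise from $\mathrm{sh}(t)$ by deleting the longest common suffix of its words. Suppose that, for distinct types $s$ and $t$, the set $M_s$ is never the set of all suffixes of some fixed length of the words in $M_t$. Then $\mathcal T$ is unambiguous.*

*Proof.* Let $\mathrm{sh}(p)=\mathrm{sh}(q)$, and suppose that the last $i\ge0$ variable occurrences of $p$ and $q$ agree in type and place. If no non-constant position lies outside these places, then neither pattern has a further occurrence.

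Otherwise, the last such position lies in the next occurrence to the left in each pattern. Let their types be $s$ and $t$. Both $M_s$ and $M_t$ are projections of $\mathrm{sh}(p)$ to intervals ending at this position. The hypothesis forces $s=t$, and then the places agree too. Induction and $(*)$ give $p=q$. □

**Example 7.**

1. A short type witness in which $\omega_1(t)$ and $\omega_2(t)$ always end in different letters implies unambiguity. Here $M_t=\mathrm{sh}(t)$, and by Conditions 1 and 3 no suffix of $\omega_1(t)$ lies in another type. With this extra assumption, [2, Theorem 14] becomes a special case of Theorem 8 below.
2. Proposition 6 applies to every single type with at least two shortest words. It also applies to the nested types $\{a,b\}^+$ and $\{a,b,c\}^+$, which have no type witness.
3. If each type consists of words of one length, as for fixed-width fields, then $L(p)=\mathrm{sh}(p)$. So $\mathcal T$ is separated, however its types overlap. It need not be unambiguous: for $T(x)=\{ca,cb\}$ and $T(y)=\{ac,bc\}$, the patterns $xc$ and $cy$ are equivalent.

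## 4 Linear-Time Learning of Typed Pattern Languages

Separation is plainly necessary for learning from shortest words. Our main theorem says that it already suffices for linear time and logarithmically many examples.

**Theorem 8.** *For every finite set $\mathcal T$ of types, the following statements are equivalent.*

1. *$\mathcal T$ is separated.*
2. *Some shortest-word learner, computable or not, learns all $\mathcal T$-typed pattern languages in the limit.*
3. *Some shortest-word learner runs in time $O(\|S\|)$ and has, for every $\mathcal T$-typed pattern with $k$ distinct variables, a characteristic set of $O(\log(k+2))$ shortest words.*

For every $\mathcal T$, separated or not, we will recover from such a sample a pattern $q$ with $\mathrm{sh}(q)=\mathrm{sh}(p)$, where $p$ is the target. A variable whose type has only one shortest word can be replaced by that word without changing $\mathrm{sh}(p)$. For this task we may therefore discard such types and assume that every type has at least two shortest words. The proof needs some notation and four lemmas.

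Write a non-empty set $C$ of words of equal length as the rows of a matrix. Number its distinct non-constant columns $1,\dots,N$ in order of first appearance. The *skeleton* of $C$ is the string obtained by replacing each constant column by its letter and each other column by its number. Numbers are regarded as symbols outside $\Sigma$. The skeleton is exactly Lange and Wiehagen's hypothesis [10].

Let $\kappa$ be the skeleton of $\mathrm{sh}(p)$, with numbers $1,\dots,N$. For $w\in\mathrm{sh}(p)$, let $\rho(w)\in\Sigma^N$ list the entries of $w$ in the columns numbered $1,\dots,N$. Put $R=\rho(\mathrm{sh}(p))$. For a string $\gamma$ of letters and numbers and for $v\in R$, let $\gamma[v]$ result from replacing each number $i$ by $v_i$. Thus $\mathrm{sh}(p)=\{\kappa[v]\mid v\in R\}$.

Let $x_1,\dots,x_k$ be the variables of $p$ in order of first occurrence. They are substituted independently, so non-constant columns of different variables are distinct. All places of $x_j$ carry the same factor $\gamma_j$ of $\kappa$. The numbers in $\gamma_j$ form a non-empty interval $J_j$ of size at most $\ell$. These intervals partition $[N]$ from left to right, and
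$$R=R|_{J_1}\cdots R|_{J_k}.\tag{1}$$

Call a non-empty set $C\subseteq\mathrm{sh}(p)$ *rich* if its skeleton is $\kappa$ and $\rho(C)|_I=R|_I$ for every interval $I$ of at most $2\ell$ numbers. Every set between a rich set and $\mathrm{sh}(p)$ is rich.

**Lemma 9.** *There is a rich set of $O(\log(k+2))$ words.*

*Proof.* The case $k=0$ is trivial. Let $\mu=\max_t|\mathrm{sh}(t)|$, and list each $\mathrm{sh}(t)$ as $u_t(1),\dots,u_t(\mu)$, allowing repetitions. A map $f:[k]\to[\mu]$ yields a word of $\mathrm{sh}(p)$ by the substitution $x_j\mapsto u_{T(x_j)}(f(j))$. Take the words given by

- all maps $f$ for which $f(j)$ depends only on $j$ modulo $2\ell$;
- for every $e\in[\mu]$ and every bit position, the map with $f(j)=e$ if that bit of $j$ is 1, and $f(j)=1$ otherwise.

These are at most $\mu^{2\ell}+\mu\lceil\log_2(k+1)\rceil$ words. The first family realizes all joint values of any $2\ell$ or fewer consecutive variables. It therefore gives the required projections, exposes all non-constant columns, and distinguishes distinct columns of the same variable.

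Now take non-constant columns of different variables $x_j$ and $x_{j'}$. Their entries are $\varphi(f(j))$ and $\varphi'(f(j'))$ for non-constant maps $\varphi,\varphi':[\mu]\to\Sigma$. If $\varphi\ne\varphi'$, a constant map $f$ distinguishes them. Otherwise, use an $e$ with $\varphi(e)\ne\varphi(1)$ and a bit in which $j$ and $j'$ differ. □

Call $i\in\{0,\dots,N\}$ a *cut* if $R=R|_{[1,i]}\,R|_{[i+1,N]}$. Cuts can be recognized from any rich set.

**Lemma 10.** *Let $I=[i-\ell+1,i+\ell]\cap[N]$. Then $i$ is a cut if and only if $R|_I=R|_{I\cap[1,i]}\,R|_{I\cap[i+1,N]}$.*

*Proof.* Necessity follows by projection. For sufficiency, (1) shows that $i$ is a cut unless $i$ and $i+1$ lie in the same $J_j$. In that case $J_j\subseteq I$. Projecting the assumed identity shows that $R|_{J_j}$ splits after $i$, and by (1) so does $R$. □

The following notion describes the candidates for variables.

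**Definition 11.** *A* tile *is a pair $\tau=(t,\gamma)$, consisting of a type and a string of letters and numbers, with the following properties.*

1. *The numbers in $\gamma$ form an interval $I(\tau)=[i+1,j]$, where $i<j$ are cuts.*
2. *$\{\gamma[v]\mid v\in R\}=\mathrm{sh}(t)$.*
3. *There are non-overlapping occurrences of $\gamma$ in $\kappa$ that cover all positions carrying a number of $I(\tau)$. They are called the* placements *of $\tau$.*

*A* tiling *is a set of tiles whose intervals partition $[N]$ and whose placements do not overlap. Its* pattern *arises from $\kappa$ by replacing, for each of its tiles $(t,\gamma)$, all placements by one new variable of type $t$.*

The placements of a tile are unique, because the leftmost uncovered position with a number of $I(\tau)$ must always be matched with the first number of $\gamma$.

The leftmost placement contains the first occurrences of all numbers of $I(\tau)$. Hence the first number of $\gamma$ is $\min I(\tau)$. By Property 2, it stands at the first non-constant position of $\mathrm{sh}(t)$. So $\gamma$ can be read off from $\kappa$, and *a tile is determined by its type and its least number*. In particular, each number belongs to at most $\ell|\mathcal T|$ tiles.

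**Lemma 12.** *The patterns of tilings are exactly the patterns $q$ with $\mathrm{sh}(q)=\mathrm{sh}(p)$.*

*Proof.* By (1), the pairs $(T(x_j),\gamma_j)$ form a tiling with pattern $p$. Tilings depend only on $\mathrm{sh}(p)$, so the same argument applies to every $q$ with $\mathrm{sh}(q)=\mathrm{sh}(p)$.

Conversely, let $q$ be the pattern of a tiling. Its intervals are delimited by cuts, so $R$ is the concatenation of its projections to these intervals. As $v$ ranges over $R$, the words $\gamma[v]$ of the tiles $(t,\gamma)$ therefore range independently over the sets $\mathrm{sh}(t)$. Hence $\mathrm{sh}(q)=\{\kappa[v]\mid v\in R\}=\mathrm{sh}(p)$. □

Tiles cannot simply be chosen one after another. With the types $\{ca,cb\}$ and $\{ac,bc\}$, the skeleton $c1cc2c1c3$ admits tiles with the strings $c1$, $1c$, $c2$, $2c$ and $c3$. The last of these excludes $1c$, and the resulting choice of $c1$ excludes $2c$. We next show that such dependencies are very restricted.

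An *adjacency* is a triple $(i,g,j)$ such that $\kappa$ has a factor $iuj$ with $i,j\in[N]$ and $u\in\Sigma^g$. It is *local* if some tile contains both $i$ and $j$, and *remote* otherwise.

Join two numbers if some tile contains both. The connected components are intervals, which we call *blocks*. The *entry* of a block is its number whose first occurrence in $\kappa$ is leftmost. Its *exit* is its number whose last occurrence is rightmost.

**Lemma 13.** *If $(i,g,j)$ is remote, then $i$ is the exit of its block and $j$ is the entry of its block.*

*Proof.* Let $\prec$ order the numbers by their last occurrences in $\kappa$. The rightmost placement of a tile $\tau=(t,\gamma)$ contains the last occurrences of all numbers of $I(\tau)$, and it contains no other number. Hence $I(\tau)$ is also an interval with respect to $\prec$, and its $\prec$-maximum is the last number of $\gamma$.

Fix an occurrence of $iuj$, and let $\tau=(t,\gamma)$ be any tile containing $i$. Since $j\notin I(\tau)$, the placement covering this $i$ ends before $j$. So $i$ is the last number of $\gamma$.

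Thus $i$ is the $\prec$-maximum of every tile containing it. No tile can then contain both a number $\preceq i$ and a number $\succ i$, so $i$ is the exit of its block. The statement about $j$ is symmetric. □

*Proof of Theorem 8.* Suppose that $\mathcal A$ is a shortest-word learner. On any enumeration of $L(p)$, the finite set $\mathrm{sh}(p)$ eventually appears completely, and from then on the output is $\mathcal A(\mathrm{sh}(p))$. This shows that Statement 3 implies Statement 2, and that Statement 2 implies Statement 1. It remains to derive Statement 3 from Statement 1.

For a tile $\tau=(t,\gamma)$, let $\alpha(\tau)$ count the letters before the first number of $\gamma$, and let $\beta(\tau)$ count the letters after its last number. Tilings correspond to assignments of a tile $\tau_i$ containing $i$ to each $i\in[N]$, subject to two kinds of constraints:

(a) $\tau_j=\tau_i$ for all $j\in I(\tau_i)$;

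(b) $\beta(\tau_i)+\alpha(\tau_j)\le g$ for every adjacency $(i,g,j)$ with $\tau_i\ne\tau_j$.

Indeed, (a) says that the chosen intervals partition $[N]$. Placements of different chosen tiles then have no number in common. They can overlap only in the run of letters between the last number of one and the first number of the other, and (b) excludes exactly this.

Call the constraints (a), and the constraints (b) of local adjacencies, *local*. Each of them concerns two numbers of one block that differ by less than $\ell$. For a remote adjacency, $\tau_i\ne\tau_j$ holds automatically. By Lemma 13, its constraint involves only the value of $\beta$ at the exit of a block and the value of $\alpha$ at the entry of a block. The learner exploits this as follows.

**Algorithm 1.**

1. *Compute $C=\mathrm{sh}(S)$, its skeleton, and the projections of $\rho(C)$ to all intervals of at most $2\ell$ numbers.*
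2. *Treating $C$ as rich, compute the cuts, tiles, blocks and adjacencies.*
3. *For each block $B$, with entry $e$ and exit $e'$, compute the set $F_B$ of pairs $(\alpha(\tau_e),\beta(\tau_{e'}))$ over all assignments on $B$ that satisfy the local constraints.*
4. *Let $\beta_B$ denote the least second component currently in $F_B$. As long as possible, take a remote adjacency $(i,g,j)$ with $i\in B$ and $j\in B'$, and delete from $F_{B'}$ a pair $(\alpha,\beta)$ with $\beta_B+\alpha>g$.*
5. *From each $F_B$ choose a pair with second component $\beta_B$, and an assignment on $B$ realizing it. Return the pattern of the resulting tiling.*

*If $S$ is empty or a step fails, return a fixed pattern.*

*Correctness.* Let $S\subseteq L(p)$ contain the set of Lemma 9. Then $C$ is rich, and Step 2 is correct by Lemma 10.

By Lemma 12 a tiling exists. Fix one, and let $(\alpha_B^*,\beta_B^*)$ be the pair it induces in $F_B$. As long as all these pairs are present, every remote adjacency $(i,g,j)$ from $B$ to $B'$ satisfies
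$$\beta_B+\alpha^*_{B'}\le\beta_B^*+\alpha^*_{B'}\le g .$$
Hence none of them is ever deleted, and no $F_B$ becomes empty.

When Step 4 ends, every pair left in $F_{B'}$ satisfies $\beta_B+\alpha\le g$ for each such adjacency, also when $B=B'$. The assignment of Step 5 therefore satisfies the remote constraints as well as the local ones. By Lemma 12, the output $q$ has $\mathrm{sh}(q)=\mathrm{sh}(p)$. Since $\mathcal T$ is separated, $L(q)=L(p)$.

*Running time.* Step 1 takes linear time if the columns are sorted by radix sort.

In Step 2 there is at most one candidate tile for each type and least number. Properties 1 and 2 of Definition 11 are checked in constant time from the stored projections. Property 3 is checked by visiting the positions that carry the candidate's numbers. Each position is visited for at most $\ell|\mathcal T|$ candidates.

Step 3 is dynamic programming along each block. A state records the tiles of the last $\ell$ numbers, of the entry and, once passed, of the exit. The number of states is constant, and back pointers provide the assignments for Step 5.

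In Step 4, each $F_B$ starts with at most $\ell^2$ pairs, and an adjacency from $B$ needs another inspection only when $F_B$ shrinks. There are fewer than $|\kappa|$ adjacencies. The total time is thus $O(\|S\|)$. □

The number of examples cannot be reduced by more than a constant factor. For untyped patterns, compare [14].

**Proposition 14.** *Let $t\in\mathcal T$ have $\nu\ge2$ shortest words, and let $p=x_1\cdots x_k$ with all variables of type $t$. If a shortest-word learner has characteristic sets for all $\mathcal T$-typed patterns, then $|S_p|\ge\log_\nu k$.*

*Proof.* Let $C=S_p\cap\mathrm{sh}(p)$. If $\nu^{|C|}<k$, two variables receive equal values in every word of $C$. Identifying them gives a pattern $q$ with $C\subseteq\mathrm{sh}(q)\subsetneq\mathrm{sh}(p)$. Both $S_p\cup\mathrm{sh}(q)$ and $S_q\cup\mathrm{sh}(q)$ have $\mathrm{sh}(q)$ as their set of shortest words. Yet the learner must identify $L(p)$ from the first and $L(q)\ne L(p)$ from the second, a contradiction. □

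## 5 Extensions of the Main Result

We now consider how to check the hypothesis of Theorem 8, and what can be learned when it fails.

### 5.1 Deciding Unambiguity

Unambiguity depends only on the finite sets $\mathrm{sh}(t)$. It is the weakest condition on these sets that guarantees separation, and it can be tested.

**Theorem 15.**

1. *Given the list of sets $\mathrm{sh}(t)$, $t\in\mathcal T$, it is decidable whether $\mathcal T$ is unambiguous.*
2. *If $\mathcal T$ is not unambiguous, there are distinct finite types $t'$, $t\in\mathcal T$, with $\mathrm{sh}(t')=\mathrm{sh}(t)$ such that $\{t'\mid t\in\mathcal T\}$ is not separated.*

*Proof.* *Statement 1.* If some type has a single shortest word $u$, then a variable of that type and the pattern $u$ violate unambiguity. Assume that there is no such type.

Suppose that $\mathcal T$ is not unambiguous, and choose $p\ne q$ with $\mathrm{sh}(p)=\mathrm{sh}(q)$ and with as few non-constant positions as possible. Let $d$ be their common skeleton $\kappa$ with the letters deleted. The placements of the two tilings factorize $d$ into *$p$-pieces* and into *$q$-pieces*.

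These factorizations have no common interior boundary. Otherwise, split both patterns at the corresponding, possibly empty, run of letters in $\kappa$. Keep the run on both sides, using terminals for those of its letters that belonged to a variable on the other side. This gives two pairs of patterns with equal shortest words and fewer non-constant positions. By $(*)$, one pair consists of distinct patterns, contradicting minimality.

We claim that any two occurrences of a number in $\kappa$ are at most $\ell^3$ positions apart. Define the *state* of a position of $d$ to consist of its number and its offsets, counted from zero, in its $p$-piece and its $q$-piece. The number determines both tiles. Only the first position has both offsets zero.

At every other position, the state determines the preceding state. A piece with positive offset supplies the preceding number. Each offset then either decreases by one or becomes the last offset of the piece containing that number. If two positions had the same state, moving backwards would give a second position with both offsets zero. So no state occurs twice.

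Let $i$ be a number, and let $I$ and $J$ be the intervals of its tiles in $p$ and $q$.

- If $I=J$, then $d$ contains no number outside $I$, since there is no common interior boundary. There are then at most $\ell^2$ states, so $|d|\le\ell^2$. Consecutive numbers of $d$ lie in a common placement and are less than $\ell$ apart in $\kappa$. The claim follows.
- Otherwise, by symmetry, let $I\not\subseteq J$. The $p$-piece of $i$ contains two consecutive numbers from different tiles of $q$. The second of these has the same state in all occurrences of the piece. So the piece occurs only once, and all occurrences of $i$ lie in one placement.

This proves the claim. It therefore suffices to examine patterns in which the places of any one variable start at most $\ell^3$ positions apart.

Encode such a pattern by labeling each position of its shortest words. The label is either a terminal or a triple: the type, the offset within the place, and the distance from the start of this place to the start of the first place of the same variable. There are finitely many labels, and the valid encodings form an effectively given regular language.

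The labels in a window of at most $\ell^3+\ell$ positions determine the projection of $\mathrm{sh}(p)$ to that window. These projections in turn determine $\mathrm{sh}(p)$, because every condition defining it concerns one terminal, one place, or two places of one variable. So we can construct a finite automaton that reads two valid encodings in parallel and accepts if they differ but give equal projections in all windows. $\mathcal T$ is unambiguous exactly when this automaton accepts nothing.

*Statement 2.* There are $p,q$ with $\mathrm{sh}(p)=\mathrm{sh}(q)$ such that a variable $x$ of $p$, of type $t$, has a place that is not the place of a variable of type $t$ in $q$. If some type has a single shortest word $u$, take $p=x$ and $q=u$. Otherwise use $(*)$.

Let $m$ be the length of the words in $\mathrm{sh}(p)$, and put $v=a^{m+1}b^{m+1}$. Set $t'=\mathrm{sh}(t)\cup\{v\}$. For $s\ne t$, set $s'=\mathrm{sh}(s)\cup\{a^{n_s}\}$, with distinct numbers $n_s>m|v|+\ell$.

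Obtain $w$ from $p$ by substituting $v$ for $x$ and shortest words for the other variables. Since $v$ cannot overlap itself and $|v|>m$, it occurs in $w$ only where it was substituted.

Suppose that $q$, with the new types, generates $w$. The words $a^{n_s}$ are too long to be used. Comparing lengths shows that $q$ uses as many copies of $v$ as $p$ does, and hence the same copies. Replacing these copies by shortest words of $t$ shows that $q$ has a variable of type $t$ at every place of $x$. This is a contradiction. □

### 5.2 Learning Subclasses of Typed Patterns

Even when $\mathcal T$ is not separated, the target can be confined to a list of polynomial length. In particular, this holds for every $\mathcal T$ with a short type witness. The proof lets a few examples carry names of types. Encoding information in examples is a known device in the theory of teaching; see [4] for a discussion.

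**Theorem 16.** *Suppose that every type has at least two shortest words. There is a polynomial-time algorithm with the following property. Every pattern $p$ with $k$ variables has a set $S_p$ of $O(\log(k+2))$ shortest words such that, whenever $S_p\subseteq S\subseteq L(p)$, the algorithm outputs a list that contains $p$ and consists of patterns $q$ with $\mathrm{sh}(q)=\mathrm{sh}(p)$.*

*Consequently, a polynomial-time recognizable class of $\mathcal T$-typed patterns is polynomially learnable from positive data if, within this class, $\mathrm{sh}(p)=\mathrm{sh}(q)$ implies $L(p)=L(q)$.*

*Proof.* Order $\Sigma$, and give the types distinct names of $n=\lceil\log_2|\mathcal T|\rceil$ bits. For $i\in[n]$, form $z_i\in\mathrm{sh}(p)$ as follows. A variable of type $t$ receives a shortest word whose letter at the first non-constant position of $\mathrm{sh}(t)$ is least possible exactly if bit $i$ of the name of $t$ is 0. Let $S_p$ consist of $z_1,\dots,z_n$ and the set of Lemma 9.

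The algorithm computes the tiles and tries every $n$-tuple of words from $\mathrm{sh}(S)$. Starting with $j=1$, it reads a name by comparing the entries of the tuple in the column numbered $j$ with the least entry of that column. It takes the tile with this type and least number $j$, if there is one, and continues with the first number beyond this tile. If a tiling results, it outputs its pattern.

The tuple $(z_1,\dots,z_n)$ produces $p$. By Lemma 12, all outputs have the same shortest words as $p$. There are at most $|S|^n$ tuples, so the time is polynomial. For the last statement, return the first listed pattern that belongs to the class. □

### 5.3 Terminal-Free Patterns and Witnesses That Are Not Short

The proof of [2, Theorem 9] measures a word by the number of witness words in it. Our results carry over to such measures.

Let $W\subseteq\Sigma^+$ be a finite code, so that each word of $W^+$ has a unique factorization over $W$. Let $\lambda(u)$ be the number of factors of $u$, with $\lambda(u)=\infty$ for $u\notin W^+$. For a type $t$, put $\lambda(t)=\min_{u\in t}\lambda(u)$.

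**Definition 17.** *$W$ is a* witness code *for $\mathcal T$ if the following conditions hold.*

1. *For every type $t$, the minimum $\lambda(t)$ is finite and is attained by at least two words.*
2. *For all types $t_1,\dots,t_n$ and all $u_i\in t_i$, we have $\lambda(u_1\cdots u_n)\ge\sum_i\lambda(t_i)$, with equality only if $\lambda(u_i)=\lambda(t_i)$ for all $i$.*

**Theorem 18.** *Let $W$ be a witness code for $\mathcal T$. Suppose that terminal-free $\mathcal T$-typed pattern languages with the same $\lambda$-minimal words are equal. Then these languages are polynomially learnable from positive data, with characteristic sets of $O(\log(k+2))$ words for patterns with $k$ variables.*

*Proof.* Regard $W$ as an alphabet, and let $\hat t\subseteq W^{\lambda(t)}$ consist of the factorizations of the $\lambda$-minimal words of $t$. The hypothesis, applied to patterns of length one, shows that $t\mapsto\hat t$ is injective. Let $\hat p$ be the target $p$ with each type $t$ replaced by $\hat t$.

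By Definition 17, the $\lambda$-minimal words of $L(p)$ are exactly those obtained by substituting $\lambda$-minimal words. Their factorizations form $\mathrm{sh}(\hat p)$.

The learner factorizes its input words by dynamic programming and keeps the shortest factorizations. It runs the algorithm of Theorem 16 on them and returns a terminal-free pattern from the list, with the original types restored. Once the input contains the words corresponding to $S_{\hat p}$, the list contains $\hat p$. The output then has the same $\lambda$-minimal words as $p$ and hence generates $L(p)$. □

**Corollary 19.** *Let $W\subseteq\bigcup_{t\in\mathcal T}t$ be a finite set satisfying Conditions 2 and 3 of Definition 3. Suppose that the sets $t\cap W$ are pairwise distinct and have at least two elements each. Then the terminal-free $\mathcal T$-typed pattern languages are learnable in linear time, with characteristic sets of $O(\log(k+2))$ words for patterns with $k$ variables.*

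*Proof.* By Condition 3, $W$ is a suffix code, so words can be factorized from the right in linear time. We have $\lambda(t)=1$ and $\hat t=t\cap W$.

To verify Definition 17, we use the argument of [2, Lemma 13]. Let $u_1\cdots u_n=v_1\cdots v_e$, where the $u_i$ belong to types, the $v_i$ belong to $W$, and $e\le n$. If $i\le e$ and $u_1\cdots u_{i-1}=v_1\cdots v_{i-1}z$, then $v_i$ is a prefix of $zu_i\cdots u_n$. By Condition 2, it is a prefix of $zu_i$. Inductively, $v_1\cdots v_i$ is a prefix of $u_1\cdots u_i$ for all $i\le e$, which forces $e=n$. Now $u_n$ is a suffix of $v_n$, so $u_n=v_n$ by Condition 3. Cancelling and repeating gives $u_i=v_i$ for all $i$. Thus $W$ is a witness code.

The types $\hat t$ are distinct sets of at least two letters of the alphabet $W$. By Proposition 6 they form an unambiguous set. In the proof of Theorem 18 we may therefore run Algorithm 1 in place of the list algorithm, and it returns $\hat p$ in linear time. □

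Every type witness satisfies the hypotheses of Corollary 19, so the corollary implies [2, Theorem 9]. It is strictly more general. For example, it applies to the types $\{c,aa,ab\}$ and $\{c,aa,ab,bb\}$ with $W=\{aa,ab,bb\}$. These types are nested and thus have no type witness.

## 6 Conclusion

For a finite set of types, learning from shortest words fails only if two different languages have the same shortest words. In all other cases it takes linear time and logarithmically many examples. Short type witnesses do not exclude this failure, and they are compatible with exponential lower bounds for all learners. Unambiguity excludes it, is decidable, and cannot be weakened as a condition on the shortest words of the types.

Theorem 8 characterizes the success of shortest-word learners only. It remains open which non-separated sets of types admit polynomial learning by algorithms that also use longer words. Theorem 4 shows that some do not, even when the types are finite and disjoint.
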